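\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{paralist,cite}
\usepackage{hyperref,lmodern}

\newcommand{\E}{\mathbb{E}}
\newcommand{\lcm}{\operatorname{lcm}}

\title{Stable and Pareto optimal coalitions of nearly fixed size\\ when the best roommate counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Players are to be divided into rooms of prescribed sizes. Each player ranks all the others, possibly with ties, and judges a room by her best roommate. An assignment is $g$-stable if no set of at most $g$ players can all strictly gain by leaving together. We prove that for every $g\ge 2$, every instance has a $g$-stable partition into groups of size $O(g^2\log g)$, whatever the number of players. To our knowledge, a bound independent of the number of players was known only for $g=2$. It follows that any list of room capacities admits a $g$-stable Pareto optimal assignment after each capacity is changed by $O(g^2\log g)$, with the total unchanged. Groups of size $g$ and capacity changes of $\lfloor g/2\rfloor$ can be necessary. No bound on the group size depending only on $g$ holds if the worst roommate counts, or for general monotone preferences. Our results concern existence and do not give a polynomial-time algorithm.
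\end{abstract}

\section{Introduction}

When pupils are divided into classes or students into dormitories, what often matters to a participant is having one good friend in her group. The planner, on the other hand, has to respect the sizes of the groups. Cseh, Fleiner, and Harj\'an~\cite{CFH19} model this situation by players who rank each other and rooms of fixed capacity. They determine the complexity of verifying and finding a Pareto optimal assignment (\textsc{poa}), and of deciding whether one exists. Their players cannot leave the scheme.

Pareto optimality offers little protection once players can leave, since a few of them may be able to improve on a \textsc{poa} by moving out together. The usual remedy is to ask for stability. For coalitions of fixed size, however, stable outcomes need not exist, and deciding whether they do is typically NP-complete. Without size constraints the best-roommate model has the opposite defect, because putting everybody into one room is stable.

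We study the range between these extremes. Lists are complete and may contain ties, and the best roommate counts. We call a partition \emph{$g$-stable} if there is no set of at most $g$ players who would all be strictly better off in a room of their own. We ask three questions.
\begin{enumerate}[(1)]
\item Can $g$-stability always be achieved with groups whose size depends on $g$ only?
\item Can it be combined with Pareto optimality and with prescribed capacities?
\item Which features of the model are responsible for the answer?
\end{enumerate}

\subsection{Related literature}

We first review stability with and without size constraints, and then the methods on which we build.

\paragraph{Preferences based on the best roommate.} Cechl\'arov\'a and Romero-Medina~\cite{CR01} study coalition formation in which the best member of a coalition decides its value and smaller size breaks ties. For strict lists they obtain a stable partition by top trading cycles. Its coalitions can be arbitrarily large. We use the correspondence between blocking coalitions and directed cycles that is standard in this literature; see the survey~\cite{Woe13}.

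\paragraph{2-person and 3-person rooms.} Stable pairings need not exist~\cite{GS62}. For triples, existence is NP-complete under general preferences~\cite{NH91}, under cyclic preferences~\cite{BM10,LP22}, and also when the best roommate counts~\cite{McK23}.

\paragraph{Small blocking coalitions.} Stability against coalitions of bounded size was introduced by Fanelli, Monaco, and Moscardelli~\cite{FMM21} and studied further by Demeulemeester and Peters~\cite{DP24}, in games with symmetric cardinal utilities and no capacities. The closest result to ours is due to Glitzner~\cite{Gli26}. Using Tan's stable partitions~\cite{Tan91}, he finds in quadratic time a partition into groups of at most three players in which no two players prefer each other to their best companions. He then assembles these groups into tables and teams. This answers question~(1) for $g=2$. He also discusses larger deviating coalitions, for which his construction gives no guarantee. We know of no earlier answer for any $g\ge3$.

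\paragraph{Near-feasible solutions.} Scarf's lemma~\cite{Sca67} gives fractional stable matchings in hypergraphs~\cite{AF03}. Nguyen and Vohra~\cite{NV18} round such fractional solutions at the price of small changes in the capacities. Cs\'aji~\cite{Csa25} extends their method to general hypergraphs, and Cs\'aji and Nguyen~\cite{CN26} apply it to kidney exchange. We also start from Scarf's lemma. In our setting, however, rounding of this kind only bounds the number of selected coalitions that contain a given player. A player lives in one room, so overlapping coalitions would have to be merged, and their union can contain everybody.

\paragraph{Confluent flows.} Our rounding problem resembles making a flow confluent, that is, letting every vertex use a single outgoing arc. The random choice of that arc in Section~\ref{se:random} is the one used by Chen, Rajaraman, and Sundaram~\cite{CRS06}. In general networks, confluence costs a factor logarithmic in the number of sinks~\cite{CKL07}, which we cannot afford. Using the local lemma to remove the size of a network from a routing bound is an idea of Leighton, Maggs, and Rao~\cite{LMR94}.

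\subsection{Our contribution}

For an integer $g\ge2$ let
\[
b(g)=810\,g\,\lceil 90\,g\ln(3g)\rceil=O(g^2\log g).
\]
We have not optimized the constants. The first three points below assume complete lists, possibly with ties, and that the best roommate counts.

\begin{itemize}
\item Every instance has a $g$-stable partition into groups of at most $b(g)$ players (Theorem~\ref{th:main}).
\item Any capacities can be changed by less than $b(g)$ each, keeping their sum, so that a $g$-stable \textsc{poa} exists. Under a divisibility and size condition no change is needed (Theorem~\ref{th:rooms}). Thus for large $r$, rooms of size $r$ with a tolerance of one percent can be protected against all coalitions of up to $\Omega(\sqrt{r/\log r})$ players, however many rooms there are.
\item Groups of size $g$ and capacity changes of $\lfloor g/2\rfloor$ can be necessary, and exact capacities do require a divisibility condition (Theorem~\ref{th:lower}).
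\item Theorem~\ref{th:main} fails, with any function in place of $b$, if the worst roommate counts or if players can veto roommates (Theorem~\ref{th:worst}). It also fails if we only assume that additional roommates never hurt (Theorem~\ref{th:monotone}).
\end{itemize}

The main ingredient is a partition theorem for digraphs that are fractionally covered by short cycles (Theorem~\ref{th:cover}). Its bound is optimal up to a factor $O(\log^2 g)$ (Theorem~\ref{th:barrier}). For stable partitions themselves, a gap between $g$ and $O(g^2\log g)$ remains.

\section{Preliminaries}

This section defines the model and states the four known results used in the existence proof.

\subsection{Problem definition}

An instance consists of a set $P$ of $n$ players, each player $i$ having a weak order $\succeq_i$ on $P\setminus\{i\}$. We append $i$ to her own list, strictly below everybody else, to represent being alone. For a set $S\ni i$, let $\beta_i(S)$ be a best member of $S$ on this list. Player $i$ compares sets containing her by comparing their members~$\beta_i(S)$. The parts of a partition $R$ of $P$ are called \emph{groups}, and $R(i)$ is the group of~$i$.

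\begin{definition}
A nonempty set $S\subseteq P$ \emph{blocks} a partition $R$ if every $i\in S$ strictly prefers $S$ to $R(i)$. A partition is \emph{$g$-stable} if no set of at most $g$ players blocks it.
\end{definition}

Given capacities $r_1,\dots,r_k$ with sum $n$, an \emph{assignment} is a partition into rooms of exactly these sizes. It is a \textsc{poa} if no assignment for the same capacities makes some player better off and no player worse off. The size of a blocking set need not match any capacity.

\begin{remark}\label{re:mono}
If every player is at least as well off in $R'$ as in $R$, then every set that blocks $R'$ also blocks~$R$. Hence $g$-stability is preserved by Pareto improvements and by merging groups.
\end{remark}

All digraphs are finite and may have loops. A loop is a directed cycle with one vertex, and it makes that vertex its own out-neighbor. Paths and cycles do not repeat vertices.

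\subsection{Relevant known results}

\begin{lemma}[Scarf~\cite{Sca67}; see also~\cite{AF03,Csa25}]\label{le:scarf}
Let $Q$ be a 0--1 matrix without zero columns, in which each row strictly ranks the columns where it has a~1. There is a vector $x\ge0$ with $Qx\le\mathbf 1$ such that each column $j$ is \emph{dominated} in some row~$i$. This means that $Q_{ij}=1$, $(Qx)_i=1$, and row $i$ ranks every column $j'$ with $Q_{ij'}x_{j'}>0$ at least as high as~$j$.
\end{lemma}

\begin{lemma}[Beck and Fiala~\cite{BF81}]\label{le:bf}
Let $Q$ be a 0--1 matrix with at most $g$ ones in each column. The coordinates of any real vector $x$ can be rounded up or down to give an integer vector $y$ with $\|Qy-Qx\|_\infty\le g$.
\end{lemma}

\begin{lemma}[Lov\'asz local lemma; see~\cite{AS16}]\label{le:lll}
Consider finitely many events, each determined by a specified subset of a family of independent random variables. Suppose that for each event, the probabilities of this event and of all events sharing a variable with it add up to at most~$1/4$. Then with positive probability none of the events occurs.
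\end{lemma}

This is the general form of the local lemma, with each event weighted by twice its probability.

\begin{lemma}[Haxell~\cite{Hax01}]\label{le:haxell}
If the vertices of a graph of maximum degree at most $\Delta\ge1$ are partitioned into classes of size at least $2\Delta$, then some independent set contains one vertex from each class.
\end{lemma}

\section{Existence}\label{se:existence}

We derive our two existence theorems from the following statement about digraphs, which is proved in Section~\ref{se:cover}. A \emph{fractional $g$-cycle cover} of a digraph gives nonnegative weights to its directed cycles with at most $g$ vertices, so that the cycles through each vertex have total weight~1. A partition of the vertices is \emph{friendly} if every vertex has an out-neighbor in its own part.

\begin{theorem}[Friendly partitions]\label{th:cover}
Let $g\ge2$. Every digraph with a fractional $g$-cycle cover has a friendly partition into parts of at most $b(g)$ vertices.
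\end{theorem}

\begin{theorem}[Existence, ties, complete lists, best roommate counts, bounded groups]\label{th:main}
Let $g\ge2$. If lists are complete and the best roommate counts, then there is a $g$-stable partition into groups of at most $b(g)$ players.
\end{theorem}

\begin{proof}
Consider all directed cycles with at most $g$ vertices in the complete digraph on $P$, including the loops. Player $i$ ranks the cycles through her according to her successor on them, breaking ties arbitrarily. Apply Lemma~\ref{le:scarf} to the incidence matrix of players and cycles, and let $x$ be the resulting vector. The loop at $i$ can only be dominated in row $i$, so every row sum equals~1. Hence $x$ is a fractional $g$-cycle cover of the digraph $D$ formed by the cycles of positive weight. Let $R$ be the friendly partition of $D$ given by Theorem~\ref{th:cover}.

Suppose that a set $S$ with $|S|\le g$ blocks~$R$. The arcs $(i,\beta_i(S))$ for $i\in S$ contain a directed cycle~$C$. Let $i$ be a player in whose row $C$ is dominated. She has an out-neighbor $j$ of $D$ in $R(i)$, and $j$ is her successor on a cycle of positive weight. She ranks that cycle at least as high as $C$, so
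\[
\beta_i(R(i))\succeq_i j\succeq_i\beta_i(S).
\]
Thus $i$ does not strictly prefer $S$ to $R(i)$, a contradiction.
\qed\end{proof}

As in~\cite{Gli26}, small stable groups can now be assembled into rooms.

\begin{theorem}[Existence, ties, complete lists, best roommate counts, $r_j$-person rooms]\label{th:rooms}
Suppose that lists are complete and the best roommate counts. Let $g\ge2$ and $b=b(g)$, and let $r_1,\dots,r_k$ be capacities with sum~$n$.
\begin{enumerate}[(a)]
\item There are nonnegative integer capacities $r'_1,\dots,r'_k$ with sum $n$ and with $|r'_j-r_j|<b$ for all $j$, for which a $g$-stable \textsc{poa} exists.
\item Let $L=\lcm(1,\dots,b)$. If every $r_j$ is a multiple of $L$ and some $r_j$ is at least $bL$, then a $g$-stable \textsc{poa} exists for the original capacities.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the partition of Theorem~\ref{th:main}. It suffices to fill the rooms with whole groups. By Remark~\ref{re:mono} the resulting assignment is $g$-stable, and it stays so along a maximal sequence of Pareto improvements, which ends in a \textsc{poa}.

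For (a), line up the players group after group, and cut the line into consecutive pieces of lengths $r_1,\dots,r_k$. Move each cut that falls inside a group back to the start of that group. All cuts move in the same direction and by less than $b$ places. Hence the length of each piece changes by less than~$b$.

For (b), do the following for each $s\le b$: combine the groups of size $s$ into bundles of exactly $L$ players, as long as this is possible. Fewer than $bL$ players are left over in total. Their number is a multiple of $L$, because $n$ is. Put them into a room of capacity at least~$bL$. The free space in every room is now a multiple of $L$, and the bundles fill it exactly.
\qed\end{proof}

\section{Rounding a fractional cycle cover}\label{se:cover}

In this section we prove Theorem~\ref{th:cover}. We fix a maximal family of disjoint short cycles, and let every other vertex point to a random out-neighbor. We show that the pointers can be chosen so that few vertices gather over a short distance, and so that long chains of pointers keep away from each other. The second property lets us interrupt all long chains by disjoint shortcuts. The first one then bounds the size of the parts.

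Let $D$ be a digraph on the vertex set $V$ with a fractional $g$-cycle cover~$x$. We use the parameters
\[
c=3g,\qquad \ell=\lceil 30\,c\ln c\rceil,\qquad m=18\ell,\qquad b=15cm=b(g).
\]
Since $c\ge6$, we have $m+1\le 540\,c\ln c+19\le c^5$.

\subsection{Anchors and lassos}

Apply Lemma~\ref{le:bf} to the vector $2gx$ and the incidence matrix of vertices and cycles. We obtain a multiset $\mathcal D$ of directed cycles, each with at most $g$ vertices, such that every vertex lies on at least $g$ and at most $c$ members of~$\mathcal D$. Delete the arcs that lie on no member. All in-degrees and out-degrees are now at most~$c$.

Call two vertices $u,v$ \emph{close} if there are members $C_1,C_2,C_3$ of $\mathcal D$, not necessarily distinct, such that $u\in C_1$, $v\in C_3$, and $C_2$ meets both $C_1$ and~$C_3$. This relation is symmetric and reflexive. Each vertex is close to at most $(cg)^3\le c^6$ vertices.

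Fix a maximal family of vertex-disjoint members of $\mathcal D$, and call them \emph{anchors}. Let $X$ be the set of their vertices, and let $U=V\setminus X$. By maximality, every member of $\mathcal D$ meets~$X$.

We define a vertex set $H(v)$, the \emph{lasso} of $v$, as follows. For $v\in X$ it is the anchor containing~$v$. For $v\in U$, fix a member of $\mathcal D$ through $v$ and follow it from $v$ to the first vertex of~$X$. Then $H(v)$ consists of this path and the whole anchor that it reaches. The definitions give three facts.
\begin{enumerate}[(L1)]
\item $|H(v)|\le2g$, and every vertex of $H(v)$ has an out-neighbor in $H(v)$.
\item Every vertex of $H(v)$ is close to $v$.
\item If $H(u)\cap H(v)\ne\emptyset$, or if $u$ and $v$ have a common out-neighbor, then $u$ and $v$ are close.
\end{enumerate}

\subsection{Random pointers}\label{se:random}

For $v\in U$ and a member $C$ of $\mathcal D$ through $v$, let $a(v,C)$ be the number of arcs of $C$ from the last vertex of $X$ before $v$ to~$v$. Then $1\le a(v,C)<g$. For $v\in U$ and $w\in V$ put
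\[
\varphi(v,w)=\frac1g\sum_{C\in\mathcal D:\ (v,w)\in C}a(v,C),\qquad
\theta(v)=\sum_{w\in V}\varphi(v,w),\qquad
\theta^-(w)=\sum_{v\in U}\varphi(v,w).
\]
In other words, each vertex of $U$ sends $1/g$ units of flow to $X$ along every member through it. If $w\in U$, then a member $C$ through $w$ contributes $a(w,C)/g$ to $\theta(w)$ and $(a(w,C)-1)/g$ to~$\theta^-(w)$. Every vertex lies on between $g$ and $c$ members. Therefore
\begin{equation}\label{eq:flow}
1\le\theta(w)\le c\ \text{ and }\ \theta^-(w)\le\theta(w)-1\quad(w\in U),
\qquad \theta^-(w)\le c\quad(w\in V).
\end{equation}

Each $v\in U$ independently chooses a \emph{pointer} $\sigma(v)$, equal to $w$ with probability $p(v,w)=\varphi(v,w)/\theta(v)$. The \emph{trajectory} of a vertex $v$ is the sequence $v,\sigma(v),\sigma(\sigma(v)),\dots$, which stops when it is in~$X$. A \emph{$\sigma$-path} or \emph{$\sigma$-cycle} is a directed path or cycle all of whose arcs have the form $(v,\sigma(v))$.

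\begin{lemma}\label{le:paths}
For $w\in V$ and $t\ge1$, the expected number of $\sigma$-paths with $t$ arcs that end at $w$ is at most $c(1-1/c)^{t-1}$. The sum of these expectations over all $t\ge1$ is at most~$c^2$.
\end{lemma}

\begin{proof}
Let $N_0(v)=\theta(v)$ for $v\in U$, and let $N_t(w)=\sum_{v\in U}N_{t-1}(v)p(v,w)$ for $t\ge1$ and $w\in V$. Since $\theta\ge1$, the expectation in question is at most $N_t(w)$. Suppose that $N_{t-1}\le(1-1/c)^{t-1}\theta$ on~$U$. Then $N_t(w)\le(1-1/c)^{t-1}\theta^-(w)$ for all $w\in V$. By~\eqref{eq:flow}, $\theta^-\le(1-1/c)\theta$ on $U$, which continues the induction. The inequality $\theta^-\le c$ gives the stated bound.
\qed\end{proof}

For $Z\subseteq V$, let $A(Z)$ be the set of vertices outside $Z$ whose trajectory reaches~$Z$. It is determined by the pointers of the vertices in $U\setminus Z$. The next lemma therefore remains valid after conditioning on the pointers of vertices in~$Z$.

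\begin{lemma}\label{le:basin}
For every fixed $Z\subseteq V$ and every $t\ge0$,
\[
\E|A(Z)|\le c^2|Z|\qquad\text{and}\qquad
\Pr\big[|A(Z)|\ge t\big]\le\exp\Big(\frac{4c|Z|-t}{8c^2}\Big).
\]
\end{lemma}

\begin{proof}
The first inequality follows from Lemma~\ref{le:paths}. For the second, let $\lambda=1/(4c^2)$.

A \emph{marked tree} at $v\in U$ is a tree in $D[U]$ directed towards its root $v$, together with a set of marked vertices that includes every childless vertex. Its weight is the product of $p$ over its arcs, times $\lambda$ for each marked vertex. Let $h_j(v)$ be the total weight of the marked trees at $v$ of height at most $j$, and let $h_{-1}=0$. We claim that $h_j\le2\lambda\theta$ for all~$j$.

Decomposing a tree at its root, and dropping the requirement that the subtrees be disjoint, we get
\[
h_j(v)\le(1+\lambda)\prod_{u\in U}\big(1+p(u,v)h_{j-1}(u)\big)-1.
\]
The final $-1$ excludes an unmarked root without children. Put $z=2\lambda\theta(v)-\lambda$, so that $0\le z\le2\lambda c\le1$. The induction hypothesis and~\eqref{eq:flow} give
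\[
h_j(v)\le e^{\lambda+2\lambda\theta^-(v)}-1\le e^z-1\le z+z^2\le z+4\lambda^2c^2=2\lambda\theta(v),
\]
which proves the claim.

Now expand $(1+\lambda)^{|A(Z)|}=\sum_{M\subseteq A(Z)}\lambda^{|M|}$. For $M\subseteq A(Z)$, mark the vertices of $M$ and follow their trajectories up to the first vertex of~$Z$. This produces a family of disjoint marked trees, each joined to $Z$ by one arc from its root. The family determines~$M$. The probability that all arcs of a given family are pointers is the product of $p$ over these arcs. Summing over the families and using the claim, we obtain
\[
\E(1+\lambda)^{|A(Z)|}\le\prod_{w\in Z}\prod_{u\in U}\big(1+p(u,w)\cdot2\lambda\theta(u)\big)\le e^{2\lambda c|Z|}.
\]
Markov's inequality and $\ln(1+\lambda)\ge\lambda/2$ finish the proof.
\qed\end{proof}

\subsection{Choosing the pointers}

Let $T(v)$ be the set of vertices that the trajectory of $v$ visits within $m$ steps, including $v$ itself. Let $Z(v)=H(v)\cup T(v)$.

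\begin{lemma}\label{le:good}
The pointers can be chosen so that both of the following hold.
\begin{enumerate}[(P1)]
\item For every $v\in V$, at most $b$ vertices have a trajectory that visits $Z(v)$ within $m$ steps. This count includes the vertices of $Z(v)$.
\item Any two $\sigma$-paths with $\ell$ arcs whose last vertices are close have a common vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
Whether (P1) holds at $v$ may depend on exponentially many pointers, but it can be decided by reading few of them adaptively. We therefore describe deterministic tests, which read pointers one at a time.

There is a \emph{test of the first kind} for each $v\in V$. It reads at most $m$ pointers to determine~$T(v)$. It then runs a breadth-first search backwards along the pointers from $Z(v)$, to depth~$m$. To process a vertex, it reads the pointers of all its in-neighbors in~$U$. The test stops and fails as soon as it has found more than $b$ vertices.

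There is a \emph{test of the second kind} for each pair of vertex-disjoint paths of $D$ with $\ell$ arcs whose last vertices are close and whose other vertices lie in~$U$. It reads the $2\ell$ relevant pointers, and fails if both paths are $\sigma$-paths.

If no test fails, then (P1) and (P2) hold. Each test reads at most $m+cb\le16c^2m\le c^9$ pointers, and none fails without reading a pointer. For every possible failing run of every test, we introduce the bad event that the pointers read in this run have the values seen in it. Each bad event involves at most $c^9$ variables, and the bad events of one test are mutually exclusive. By Lemma~\ref{le:lll} it is enough to show, for every $u\in U$, that
\begin{equation}\label{eq:lll}
\sum_{\text{tests}}\Pr[\text{the test reads $\sigma(u)$ and fails}]\le\frac1{4c^9}.
\end{equation}

\paragraph{Tests of the second kind.} A $\sigma$-path with $\ell$ arcs through $u$ is determined by its portion up to~$u$. By Lemma~\ref{le:paths}, the expected number of such paths is at most $1+c^2$. Fix a candidate for this path. The other path of the test has at most $c^6$ possible last vertices. It is disjoint from the first path, so the two are $\sigma$-paths independently of each other. By Lemma~\ref{le:paths} again, the contribution to~\eqref{eq:lll} is at most
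\[
(1+c^2)\cdot c^6\cdot c(1-1/c)^{\ell-1}\le4c^9e^{-\ell/c}\le4c^{-21}\le c^{-20}.
\]

\paragraph{Tests of the first kind.} If the test of $v$ reads $\sigma(u)$, then either $u\in T(v)$, or $u$ has an out-neighbor whose trajectory visits $Z(v)$ within $m$ steps. In both cases the event
\[
I(v,w):\qquad T(w)\cap Z(v)\ne\emptyset
\]
occurs for some $w$ that equals $u$ or is an out-neighbor of~$u$. There are at most $c+1$ such vertices~$w$. Fix one of them.

First condition on the first $m$ steps of the trajectory of~$w$. If $I(v,w)$ occurs, then by (L2) either $v$ is close to a vertex of $T(w)$, or $v\in A(T(w))$. Lemma~\ref{le:basin} thus gives
\[
\sum_{v\in V}\Pr[I(v,w)]\le(m+1)(c^6+c^2)\le2c^{11}.
\]

Next fix $v$, and condition on the first $m$ steps of the trajectories of both $v$ and~$w$. This decides $I(v,w)$, and it determines the set $Z=Z(v)\cup T(w)$, which has at most $2g+2(m+1)\le3m$ vertices. The conditioning only involves pointers of vertices in~$Z$. If the test of $v$ fails, then $|A(Z)|\ge b-3m\ge14cm$. By Lemma~\ref{le:basin}, the conditional probability of this is at most
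\[
\exp\Big(\frac{12cm-14cm}{8c^2}\Big)=e^{-m/(4c)}\le c^{-135}.
\]
Hence tests of the first kind contribute at most $(c+1)\cdot2c^{11}\cdot c^{-135}\le c^{-20}$.

\medskip
The sum in~\eqref{eq:lll} is therefore at most $2c^{-20}\le1/(4c^9)$.
\qed\end{proof}

\subsection{Cutting the long paths}

From now on, $\sigma$ is fixed and satisfies (P1) and~(P2).

\begin{lemma}\label{le:cut}
There is a set $Y\subseteq V$ that meets every $\sigma$-path with $m$ vertices, and whose lassos $H(y)$, $y\in Y$, are pairwise disjoint.
\end{lemma}

\begin{proof}
Take the arcs $(v,\sigma(v))$ and delete one arc from each $\sigma$-cycle. The result is a forest $F$ directed towards its roots. Call a vertex \emph{deep} if it is the last vertex of a directed path of $F$ with $\ell$ arcs. The successor in $F$ of a deep vertex is deep. Two distinct deep vertices cannot have the same successor in~$F$. Indeed, they would be close by (L3), while their paths would lie in disjoint subtrees, contrary to~(P2). So the deep vertices induce a union of disjoint directed paths in $F$, which we call \emph{spines}.

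A deep vertex $z$ is close to at most $2\ell$ other deep vertices. To see this, fix a path $Q$ of $F$ with $\ell$ arcs that ends at~$z$. If $z'$ is deep and close to $z$, then by (P2) a path of $F$ with $\ell$ arcs ending at $z'$ meets~$Q$. Hence $z'$ lies on $Q$, or among the first $\ell$ vertices after $z$ in~$F$.

Starting from its first vertex, cut each spine into \emph{blocks} of $4\ell$ consecutive vertices, ignoring a final shorter piece. Apply Lemma~\ref{le:haxell} to the graph on the vertices of the blocks in which distinct close vertices are adjacent. We obtain a set $Y$ with one vertex from each block, no two of which are close. By (L3), their lassos are disjoint.

A $\sigma$-path meets at most one $\sigma$-cycle, so it uses at most one deleted arc. If it has $m=18\ell$ vertices, then it contains a path of $F$ with $9\ell$ vertices. The last $8\ell$ of these are consecutive vertices of a spine. They include a whole block, and hence a vertex of~$Y$.
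\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:cover}]
Let $Y$ be as in Lemma~\ref{le:cut}. We call the following vertex sets \emph{centers}:
\begin{itemize}
\item the lassos $H(y)$ with $y\in Y$;
\item the anchors that are contained in none of these lassos;
\item the $\sigma$-cycles that meet none of these lassos.
\end{itemize}
The centers are pairwise disjoint, because each lasso meets $X$ in exactly one anchor, and $\sigma$-cycles lie in~$U$. Every trajectory either ends in $X$ or runs around a $\sigma$-cycle, so it visits a center. Assign each vertex to the first center that its trajectory visits. This partitions $V$, with one part for each center.

The partition is friendly. A vertex of a center has an out-neighbor in that center, and any other vertex $v$ lies in the same part as~$\sigma(v)$.

It remains to bound the size of the part of a center~$K$. The portion of a trajectory before its first visit to a center is a $\sigma$-path avoiding $Y$, so it has fewer than $m$ vertices. Thus every vertex of the part reaches $K$ within $m$ steps. Moreover, $K\subseteq Z(v)$ for some~$v$. For a lasso or an anchor this holds because $K=H(v)$ for some~$v$. A $\sigma$-cycle that is a center avoids $Y$, so it has fewer than $m$ vertices and equals $T(v)$ for each of its vertices~$v$. By (P1), the part has at most $b$ vertices.
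\qed\end{proof}

\section{Limits of the guarantee}\label{se:limits}

We first give lower bounds within our model, and then show that its assumptions cannot simply be dropped.

\subsection{Group sizes and capacities}

A \emph{circle} of size $s$ is a set of players indexed by the integers modulo $s$, in which the list of player $i$ starts with $i+1\succ_i i+2\succ_i\dots\succ_i i+s-1$. All players outside the circle are ranked strictly lower.

\begin{lemma}\label{le:circle}
Suppose that the best roommate counts. If a circle of size $s$ meets exactly $k\ge2$ groups of a partition, then it contains a blocking set of at most $\lceil s/(k-1)\rceil$ players.
\end{lemma}

\begin{proof}
Identify each integer with its player modulo $s$, and color it by the group of that player. Let $t^+\le t+s$ be the next integer after $t$ with the color of~$t$. If $t<t'<t^+$, then player $t$ strictly prefers $t'$ to her best roommate. We call such a pair $(t,t')$ a \emph{jump}.

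Put $z_0=0$. Given $z_j$, choose the color whose first occurrence after $z_j$ is latest. Let $v_j$ be the last integer of this color with $v_j\le z_j$, and put $z_{j+1}=v_j^+-1$. There is a jump from $v_j$ to every integer in $(z_j,z_{j+1}]$. All the other $k-1$ colors occur in this interval, so $z_{j+1}\ge z_j+k-1$. The color of $v_j$ occurs immediately after $z_{j+1}$, so it is not chosen in the next step. Consequently $v_{j+1}\in(z_j,z_{j+1}]$.

We have $0<v_0^+\le v_0+s\le s$. Hence $v_0+s\in(z_{J-1},z_J]$ for some $J$ with $1\le J\le\lceil s/(k-1)\rceil$. Consecutive terms of the sequence $v_0,v_1,\dots,v_{J-1},v_0+s$ form jumps, and its first and last terms are the same player. So the players $v_0,\dots,v_{J-1}$ block.
\qed\end{proof}

\begin{theorem}[Lower bounds, strict and complete lists, best roommate counts]\label{th:lower}
Let $g\ge2$. The following hold when the best roommate counts, even for strict and complete lists.
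\begin{enumerate}[(a)]
\item In some instance, every $g$-stable partition has a group of at least $g$ players.
\item There are instances with arbitrarily large equal capacities in which a $g$-stable assignment exists only if every capacity is changed by at least $\lfloor g/2\rfloor$.
\item If $r$ is not a multiple of $\lcm(1,\dots,g)$, then some instance with all capacities equal to $r$ has no $g$-stable assignment.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take one circle of size~$g^2$. If all groups have fewer than $g$ players, then there are at least $g+1$ groups, and Lemma~\ref{le:circle} gives a blocking set of at most $g$ players.

For the other parts, let $2\le s\le g$, and take $r$ disjoint circles of size $s$ and $s$ rooms of capacity~$r$. By Lemma~\ref{le:circle}, a $g$-stable partition splits no circle. So the size of each of its groups is a multiple of~$s$. Choosing $s=g$ and $r\equiv\lfloor g/2\rfloor\pmod g$ proves~(b). Choosing an $s$ that does not divide $r$ proves~(c).
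\qed\end{proof}

The gap between Theorems~\ref{th:main} and~\ref{th:lower} cannot be closed by improving Theorem~\ref{th:cover} alone.

\begin{theorem}[Lower bound for friendly partitions]\label{th:barrier}
For every $g\ge3$ there is a digraph with a fractional $g$-cycle cover in which every friendly partition has a part of size at least $g^2/(4\ln g)$.
\end{theorem}

\begin{proof}
Bollob\'as~\cite{Bol81} proved that there are $g$-regular graphs of arbitrarily large girth in which every independent set contains at most a fraction $2\ln g/g$ of the nodes. Let $G$ be such a graph, with $N$ nodes and girth greater than~$g^2$. The vertices of our digraph are the $gN/2$ edges of~$G$. For each node, join its $g$ edges by a directed cycle of weight~$1/2$. These cycles form a fractional $g$-cycle cover.

Consider a friendly partition. We may assume that each part has size at most $g^2$, so that it is a forest in~$G$. Each part contains a directed cycle $e_1,\dots,e_t$. Let $u_j$ be the node that supplies the arc $(e_j,e_{j+1})$, with indices modulo~$t$. If $u_{j-1}\ne u_j$, then $e_j$ joins these two nodes. Such edges $e_j$ would form a closed trail in a forest, so there are none. Hence all $u_j$ coincide, and the part contains all edges at one node. The nodes obtained from different parts are distinct and nonadjacent. So there are at most $2N\ln g/g$ parts, and one of them has size at least $g^2/(4\ln g)$.
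\qed\end{proof}

\subsection{Other preferences}

Cseh, Fleiner, and Harj\'an also consider players who judge a room by their worst roommate, and incomplete lists, where no player may share a room with somebody missing from her list. The familiar odd cycle from the roommates problem settles both variants. Being alone remains the worst permitted outcome.

\begin{theorem}[Nonexistence, worst roommate counts or incomplete lists, any group sizes]\label{th:worst}
If the worst roommate counts, then some instance with strict and complete lists has no 2-stable partition. If the best roommate counts and lists may be incomplete, then some instance has no permitted 2-stable partition.
\end{theorem}

\begin{proof}
Take five players indexed modulo~5. Player $i$ ranks $i+1$ first and $i-1$ second. She ranks the other two players last in the first variant, and omits them in the second. If $i$ is alone, or if she has a roommate other than $i\pm1$ in the first variant, then $\{i-1,i\}$ blocks. So every group of a 2-stable partition consists of at least two pairwise consecutive players. Each group is then a pair, which is impossible with five players.
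\qed\end{proof}

One might suspect that Theorem~\ref{th:main} only needs the fact that additional roommates do no harm. This is not so. Call preferences over coalitions \emph{monotone} if each player $i$ weakly prefers $S'$ to $S$ whenever $i\in S\subseteq S'$.

\begin{theorem}[Nonexistence, monotone preferences, bounded groups]\label{th:monotone}
There is a constant $g$ such that for every $b$, some instance with monotone preferences has no $g$-stable partition into groups of at most $b$ players.
\end{theorem}

\begin{proof}
We may assume that $b\ge2$. Let $d$ be a large constant, independent of~$b$. Fix a tournament on $d$ labels in which, for every set of at most three labels, at least $d/10$ other labels beat all its members. A random tournament has this property with high probability as $d$ grows.

Take an even number $N$ of nodes, each with $d$ \emph{ports} that carry the $d$ labels. Pair the $dN$ ports uniformly at random to form the edges of a multigraph~$G$. Given a set $W$ of ports, call a port \emph{$W$-exposed} if it is not in $W$ and beats all ports of $W$ at its node.

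Suppose that $|W|<2N$. More than $N/2$ nodes have at most three ports in $W$, so at least $dN/20$ ports are $W$-exposed. Reveal the partners of exposed ports one at a time, until two exposed ports are paired. In each of the first $\lfloor dN/50\rfloor$ steps, this happens with conditional probability at least~$1/50$. Hence the probability that, for some such $W$, no edge joins two $W$-exposed ports is at most
\[
(ed/2)^{2N}\,(49/50)^{\lfloor dN/50\rfloor}.
\]
For large $d$ this tends to 0 as $N\to\infty$. For fixed $d$ and $b$, the probability that $G$ has no cycle of length at most $b$ tends to a positive limit~\cite{Bol80}. We may therefore fix a simple graph $G$ of girth greater than $b$ in which, for every $W$ with $|W|<2N$, some edge has two $W$-exposed ports.

The players are the pairs $\{f,f'\}$ of distinct edges of $G$ with a common node. The \emph{team} $S_f$ of an edge $f$ consists of the $g=2(d-1)$ players containing~$f$. Suppose that the port of $f$ beats the port of $f'$ at their common node. Player $\{f,f'\}$ gives a coalition value 2 if it contains $S_f$, value 1 if it contains $S_{f'}$ but not $S_f$, and value 0 otherwise. These preferences are monotone.

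Consider a partition into groups of at most $b$ players. Let $M$ be the set of edges whose team lies within one group. The teams of adjacent edges of $M$ share a player, so they lie in the same group. A cycle in $M$ would thus put more than $b$ players into one group. Hence $M$ is a forest, and the set $W$ of its ports has fewer than $2N$ elements.

Take an edge $f$ with two $W$-exposed ports. Then $f\notin M$. We claim that every player $\{f,f'\}$ strictly prefers $S_f$ to her group. If $f'\notin M$, then her value rises from 0 to at least~1. If $f'\in M$, then the port of $f$ beats that of $f'$, and her value rises from 1 to~2. So $S_f$ is a blocking set of size~$g$.
\qed\end{proof}

\section{Conclusion}

When lists are complete and the best roommate counts, stability against all coalitions of at most $g$ players can be achieved with groups of size $O(g^2\log g)$. It can be combined with Pareto optimality, and with any capacities up to an additive error of the same order. Neither bound depends on the number of players or rooms.

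The main open question is whether groups of size $O(g)$ suffice. By Theorem~\ref{th:barrier}, a proof would have to use more than the fact that Scarf's lemma supplies a fractional cycle cover. The exact values for small $g$ are also of interest. Our constants are far too large for practical use, whereas groups of size three suffice for $g=2$~\cite{Gli26}.

A second question is computational. Our proof starts from a fractional stable matching in a hypergraph, and finding one is PPAD-hard in general~\cite{KPR13}. We do not know whether a 3-stable partition into groups of bounded size can be found in polynomial time.

\begin{thebibliography}{99}

\bibitem{AF03} R.~Aharoni and T.~Fleiner. On a lemma of Scarf. \emph{Journal of Combinatorial Theory, Series B}, 87(1):72--80, 2003.

\bibitem{AS16} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.

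\bibitem{BM10} P.~Bir\'o and E.~McDermid. Three-sided stable matchings with cyclic preferences. \emph{Algorithmica}, 58(1):5--18, 2010.

\bibitem{Bol80} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European Journal of Combinatorics}, 1(4):311--316, 1980.

\bibitem{Bol81} B.~Bollob\'as. The independence ratio of regular graphs. \emph{Proceedings of the American Mathematical Society}, 83(2):433--436, 1981.

\bibitem{CR01} K.~Cechl\'arov\'a and A.~Romero-Medina. Stability in coalition formation games. \emph{International Journal of Game Theory}, 29(4):487--494, 2001.

\bibitem{CKL07} J.~Chen, R.~D. Kleinberg, L.~Lov\'asz, R.~Rajaraman, R.~Sundaram, and A.~Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. \emph{Journal of the ACM}, 54(4), 2007.

\bibitem{CRS06} J.~Chen, R.~Rajaraman, and R.~Sundaram. Meet and merge: Approximation algorithms for confluent flows. \emph{Journal of Computer and System Sciences}, 72(3):468--489, 2006.

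\bibitem{Csa25} G.~Cs\'aji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503, 2025.

\bibitem{CN26} G.~Cs\'aji and T.~Nguyen. Core-stable kidney exchange via altruistic donors. arXiv:2602.10725, 2026.

\bibitem{CFH19} \'A.~Cseh, T.~Fleiner, and P.~Harj\'an. Pareto optimal coalitions of fixed size. arXiv preprint, January 2019.

\bibitem{DP24} T.~Demeulemeester and J.~Peters. Quantifying core stability relaxations in hedonic games. arXiv:2412.01666, 2024.

\bibitem{FMM21} A.~Fanelli, G.~Monaco, and L.~Moscardelli. Relaxed core stability in fractional hedonic games. In \emph{Proceedings of IJCAI}, 2021.

\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{Gli26} F.~Glitzner. Designing pairwise-stable agent seating arrangements. arXiv:2607.27102, 2026.

\bibitem{Hax01} P.~E. Haxell. A note on vertex list colouring. \emph{Combinatorics, Probability and Computing}, 10(4):345--347, 2001.

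\bibitem{KPR13} S.~Kintali, L.~J. Poplawski, R.~Rajaraman, R.~Sundaram, and S.-H. Teng. Reducibility among fractional stability problems. \emph{SIAM Journal on Computing}, 42(6):2063--2113, 2013.

\bibitem{LP22} C.-K. Lam and C.~G. Plaxton. On the existence of three-dimensional stable matchings with cyclic preferences. \emph{Theory of Computing Systems}, 66, 2022.

\bibitem{LMR94} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14(2):167--186, 1994.

\bibitem{McK23} M.~McKay. \emph{Algorithmic Aspects of Fixed-Size Coalition Formation}. PhD thesis, University of Glasgow, 2023.

\bibitem{NH91} C.~Ng and D.~S. Hirschberg. Three-dimensional stable matching problems. \emph{SIAM Journal on Discrete Mathematics}, 4(2):245--252, 1991.

\bibitem{NV18} T.~Nguyen and R.~Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 108(11):3154--3169, 2018.

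\bibitem{Sca67} H.~E. Scarf. The core of an $N$ person game. \emph{Econometrica}, 35(1):50--69, 1967.

\bibitem{Tan91} J.~J.~M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. \emph{Journal of Algorithms}, 12(1):154--178, 1991.

\bibitem{Woe13} G.~J. Woeginger. Core stability in hedonic coalition formation. In \emph{Proceedings of SOFSEM}, 2013. arXiv:1212.2236.

\end{thebibliography}
\end{document}
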